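\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newcommand{\X}{{\cal X}}
\newcommand{\Y}{{\cal Y}}
\newcommand{\F}{{\cal F}}
\newcommand{\M}{{\cal M}}
\newcommand{\Sp}{{\cal S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\stmt}[2]{\bigskip\noindent{\bf #1:} {\em #2}\bigskip}
\newcommand{\pf}{\noindent{\em Proof:} }

\begin{document}

\title{Private Statistics from Multipartite Bound Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bound information consists of correlations that cannot be created by public
discussion and yet yield no secret key. We show that, with many honest
parties, it can replace the trusted curator of differential privacy in
statistical tasks. For every differentially private algorithm on finite
alphabets, we construct a (very large) finite distribution in which no party
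can obtain a key even with all the others together. With it, the parties
privately approximate the output of the algorithm on independent and
identically distributed records, at a polynomial cost in the number of
records. Public discussion alone can need exponentially many. For unbiased
summation under Gaussian privacy, with continuous distributions allowed, we
find the exact optimal error when key is forbidden across any prescribed
family of bipartite splittings. If each of $n\geq4$ parties has no key with the
rest, it is $3-4/n$ times the error of a curator, against $\sqrt n$ times for
public discussion alone. The lower bound comes from a classical partial
transposition criterion. Finally, we give a function whose private evaluation
on all inputs does require distillable key.
\end{abstract}

\section{Introduction}

In information-theoretic cryptography, correlations shared by honest parties
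and an eavesdropper, Eve, are usually valued by the secret key that they yield
under local operations and public communication (LOPC) \cite{Maurer}. Gisin and
Wolf conjectured that some correlations yield no key although they cannot be
produced by LOPC, and named them {\em bound information} \cite{GW}. Such
correlations were first found for three honest parties \cite{ACM}. Masanes and
Ac\'{\i}n then gave a family of $n$-party distributions in which one can choose
freely the bipartite splittings across which a key exists \cite{MA}. Gaussian
examples followed \cite{MK}, and the bipartite conjecture has recently been
proved \cite{PGR}.

These results leave open what bound information is good for. It can be turned
into a key when it is combined with other distributions, or when some of the
parties meet \cite{ACM,MA,PB}. Its quantum model, bound entanglement, is also
useful as it stands, in cryptography \cite{HHHO} and in metrology \cite{TV}. We
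know of no earlier result in which separated parties, holding nothing but a
non-distillable distribution, gain an unbounded advantage in a standard
cryptographic task.

Here we show that private data analysis is such a task. Each party has a
record, and a statistic of the records is to be published under {\em
differential privacy} \cite{DMNS}: whatever Eve sees must depend only weakly on
any one record. A trusted curator who collects the data can do this very
accurately. Parties restricted to LOPC work in the so-called local model. They
lose a factor $\sqrt n$ in the error of a sum \cite{BNO}, and they need
exponentially more records for some learning problems \cite{KLNRS}. The usual
information-theoretic remedies are private channels \cite{ODO}, an anonymous
channel \cite{shuffle}, or correlated noise hidden from Eve \cite{IMS,VCCJ}.
Each of these also allows key agreement (for anonymous channels, see
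\cite{IKOS}). For two parties, accurate private computation of the XOR or of the
inner product is known to imply key agreement \cite{HNOSS,HMST}.

With many parties the situation is different. Privacy concerns one record at a
time, and a key between two parties is excluded as soon as each single party
shares no secrecy with the rest. We call distributions with this last property
{\em isolating}. They are non-distillable in the sense of \cite{MA}. We prove
three results about them.

\begin{enumerate}
\item Finite isolating distributions can simulate every private algorithm on
finite alphabets, provided that the records are independent and identically
distributed. The number of parties grows only polynomially, and privacy holds
for arbitrary records (Theorem 5). The distribution depends on the algorithm
and has very large alphabets. We make no claim of computational efficiency.

\item For unbiased estimates of a sum under Gaussian privacy, we determine the
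optimal error over all distributions, continuous ones included, that give no
key across a prescribed family of splittings. It is a factorization norm of
the family (Theorem 9). The lower bound uses an analog of partial
transposition, a tool whose adaptation to key agreement was asked for in
\cite{MA}. A different non-distillability criterion, with the same motivation,
appears in \cite{MWi}.

\item The first result does not extend to arbitrary inputs with the same
parties. There is a function that a curator evaluates privately on every input,
but whose private evaluation by sufficiently many separated parties implies a
key between two of them (Theorem 11).
\end{enumerate}

\subsection{Examples}

The following consequences are derived in sections \ref{bound} and
\ref{groups}.

{\bf Example 1.} Each party holds a uniformly random string of $d$ bits,
together with the parity of a fixed but unknown subset of these bits. With a
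suitable isolating distribution, polynomially many parties find the subset
privately. By LOPC alone, at a fixed level of privacy, at least of the order of
$2^{d/2}$ parties are needed.

{\bf Example 2.} Any number $n$ of voters can publish an unbiased tally, under
Gaussian privacy, whose standard deviation is less than three times that of a
trusted counter. They use a Gaussian distribution with which no voter can agree
on a secret key with the other voters, even if those all meet. By LOPC alone the
factor is $\sqrt n$.

{\bf Example 3.} If no group of at most $k$ voters may have a key with the
remaining ones, the optimal factor in Example 2 tends to $1+2\sqrt k$ as $n$
grows.

\section{Secret correlations and privacy}

A {\em source} is a distribution $P(A_1,\ldots,A_n,E)$, where party $i$ holds
$A_i$ and Eve holds $E$. Any finite number of independent realizations may be
used. The parties follow the protocol, have private randomness, and talk for
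finitely many rounds over an authenticated public channel. Alphabets are finite
in section \ref{family}. Elsewhere they may also be continuous. A {\em sign} is
a variable with values $\pm1$, and $x_{-i}$ is the list $x$ without its $i$th
entry. Entropies are in nats.

\subsection{Bipartite splittings}

A subset $S$ of the parties defines a splitting $S|\bar S$, in which the parties
on each side act together. We call the splitting {\em separable} if there is a
channel $E\to J$ such that $A_S$ and $A_{\bar S}$ are independent given $J$. In
that case no key can be distilled across it \cite{MW}. A source is {\em
isolating} if all the $n$ splittings with $|S|=1$ are separable. A key between
parties $i$ and $j$ would be a key across the splitting $S=\{i\}$. Hence, as in
\cite{ACM,MA}, an isolating source gives no key to any pair, whatever help the
others provide.

A source {\em can be generated by LOPC} if a single channel $E\to J$ makes all
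the $A_i$ independent given $J$. Here $J$ is the public discussion that
prepares the source. An isolating source without this property has bound
information.

To prove that a key does exist we use the following criterion \cite{CK,Maurer}.
Suppose that an LOPC procedure gives two parties, or two sides of a splitting,
finite variables $U$ and $U'$ with
\begin{equation}\label{ck}
H(U\,|\,\mbox{Eve's data})>H(U|U'),
\end{equation}
possibly conditioned on a public event of positive probability. Then they can
distill a key by error correction and hashing. The left-hand side of (\ref{ck})
is at least Eve's smallest probability of error in guessing $U$.

\subsection{Private protocols}

Party $i$ has an input $x_i$, chosen independently of the source. The output of
a protocol is a function of its public transcript. Eve's {\em view} consists of
the transcript and all her realizations of $E$. For inputs $x=(x_1,\ldots,x_n)$,
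we write $T_x$ for the law of the transcript and $V_x$ for the law of the view.

A family of laws $V_x$ is {\em $(\epsilon,\delta)$-private} if
\begin{equation}
V_x({\cal Z})\leq e^\epsilon\, V_{x'}({\cal Z})+\delta
\end{equation}
for all events ${\cal Z}$ and all $x,x'$ that differ in one entry
\cite{DMNS,ODO}. It is {\em $\epsilon$-private} if this holds with $\delta=0$. A
protocol is private if Eve's view is, and a curator's algorithm is private if
its output is. Processing by a fixed channel preserves privacy.

For an isolating source, this definition also protects party $i$ against all the
other parties pooling their data. Indeed, given $J$ and the transcript, the law
of their data does not depend on $x_i$. We do not consider coalitions of
parties with Eve.

\section{A family of isolating distributions}\label{family}

The construction starts from $n$ two-party protocols, one for each splitting
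$S=\{i\}$, that all produce the same output. We first couple their transcripts
so that they remain private when all are given to Eve. We then store the
coupled transcripts in a source, in such a way that Eve learns nothing until the
parties ask for the output.

\subsection{Notation and definitions}

Let $\X$ be a finite set. Let $0<\eta\leq1$, and let $q$ be such that $2qn$ is an
integer between $1$ and $n-2$. We say that $G:\X^n\to[0,1]$ is {\em
$(q,\eta)$-smooth} if, for every $i$,
\begin{equation}\label{smooth}
G(x)=G_i(x_{-i})+q\,\Delta_i(x),\qquad
\Delta_i(x)=\sum_{h\in{\cal H}}\pi_i(h|x_{-i})\,u_i(x_i,h)\,v_i(x_{-i},h),
\end{equation}
with the following properties. The set ${\cal H}$ is finite,
$\pi_i(\cdot|x_{-i})$ is a strictly positive probability distribution, and
$G_i,u_i,v_i$ take values in $[0,1]$. Changing one input changes each of $G$,
$v_i$ and $\ln\pi_i$ by at most $\eta$.

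We add an empty symbol $\circ$ to ${\cal H}$, and call the elements of the
enlarged set {\em hints}. Define $p_i,a_i,b_i$ by the following table.
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
hint & $p_i$ & $a_i$ & $b_i$\\ \hline\hline
$\circ$ & $1-q$ & $1/4$ & $G_i/(4-4q)$\\
$h\in{\cal H}$ & $q\,\pi_i(h|x_{-i})$ & $u_i(x_i,h)/4$ & $v_i(x_{-i},h)/4$\\ \hline
\end{tabular}
\end{center}
The numbers $a_i(h)$ and $b_i(h)$ lie in $[0,1/2]$. Note that $a_i$ depends only
on $x_i$, while $p_i$ and $b_i$ depend only on $x_{-i}$. In the $i$th two-party
protocol, the parties other than $i$ announce a hint $h$ and a sign $\zeta$, and
party $i$ answers with a sign $\xi$, according to
\begin{equation}\label{Pi}
P_i(h,\xi,\zeta)=\tfrac14\,p_i(h)\,[1+a_i(h)\xi]\,[1+b_i(h)\zeta].
\end{equation}
By (\ref{smooth}), the product $z=\xi\zeta$ has mean $G(x)/16$ for every $i$.

\stmt{Lemma 1}{Let $G$ be $(q,\eta)$-smooth. For each $x$ there is a random
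variable $\Lambda=(z,h_1,\xi_1,\ldots,h_n,\xi_n)$ such that (i) the triple
$(h_i,\xi_i,z\xi_i)$ has law $P_i$ for every $i$; (ii) the sign
$\xi_1\cdots\xi_n$ is uniform given $z$ and the hints; and (iii) the laws of
$\Lambda$ are $O(1+qn\eta)$-private, with a universal constant.}

\pf Define the distributions $P_0$, supported on the empty hint, and $R_i$ by
\begin{align*}
P_0(\circ,\xi,\zeta)&=\tfrac14\,[1+\xi/4]\,[1+G\zeta/4],\\
R_i(\circ,\xi,\zeta)&=\tfrac18\,[1+\xi/4]\,[1+(2G-\Delta_i)\zeta/4],\\
R_i(h,\xi,\zeta)&=\tfrac18\,\pi_i(h|x_{-i})\,[1+u_i\xi/4]\,[1+v_i\zeta/4]
\qquad(h\in{\cal H}).
\end{align*}
Equation (\ref{smooth}) gives
\begin{equation}\label{mix}
P_i=(1-2q)P_0+2q\,R_i .
\end{equation}
The product $z=\xi\zeta$ has mean $G/16$ under all three laws, so (\ref{mix})
also holds after conditioning on $z$. Under $P_0$, the mean of $\xi$ given $z$ is
\[
\kappa=\frac{(1+zG)/4}{1+zG/16}\in[0,8/17].
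\]

Draw $z$ with mean $G/16$, and independently a uniformly random set $W$ of $2qn$
parties. Given $z$ and $W$, make the following independent choices. For each
$i\in W$, draw $(h_i,\xi_i)$ from $R_i$ conditioned on $z$. All other parties get
the empty hint. The first two of them get signs $(\xi,\xi')$ with law
$(1+\kappa\xi+\kappa\xi')/4$, and the remaining ones share a single sign of mean
$\kappa$. Property (i) follows from (\ref{mix}). Property (ii) holds because
$\xi\xi'$ is uniform.

For (iii), write the probability of $\Lambda$ given $W$ as a product over these
choices, and change the input $x_l$. The factors for $z$, for the pair and for
the shared sign are all at least $1/68$, so they change by bounded ratios. If
$l\in W$, its factor also changes by a bounded ratio, since $\pi_l$ does not
depend on $x_l$ and all brackets in $R_l$ lie in $[1/2,3/2]$. For $i\in W$ with
$i\neq l$, the function $u_i$ is unchanged and $\Delta_i$ changes by at most
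$\eta+(e^\eta-1)\leq3\eta$. The factor of such a party therefore changes by
$e^{O(\eta)}$, and there are at most $2qn$ of them. $\Box$

\subsection{Boxes}

For each $x\in\X^n$ we now define a distribution among the parties and Eve,
called the {\em box with content $x$}. Identify the set of hints with a cyclic
group, and draw $\Lambda$ as in Lemma 1.

Party $l$ receives a list $k_l=(k_{li})_{i\neq l}$ of independent uniform pads in
this group. We call $k=(k_1,\ldots,k_n)$ the {\em true address}, and any possible
value $k'$ of $k$ an {\em address}. For every address, party $l$ also receives a
sign $s_l(k')$. Given $k$ and $\Lambda$, these signs are uniformly distributed
subject to the single constraint
\begin{equation}\label{out}
s_1(k)\cdots s_n(k)=z .
\end{equation}
We write $\bar s_i(k')=\prod_{l\neq i}s_l(k')$.

Eve receives $J_1,\ldots,J_n$. The variable $J_i$ consists of the encrypted hint
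$c_i=h_i+\sum_{l\neq i}k_{li}$ and of one sign $\sigma_i(k')$ for each address.
Let $h_i(k')=c_i-\sum_{l\neq i}k'_{li}$ be the result of decrypting with $k'$, so
that $h_i(k)=h_i$. Eve's signs are as follows.
\begin{center}
\begin{tabular}{|l|c|c|}\hline
address $k'$ & $\sigma_i(k')$ & mean $m_i$ of $\nu_i$\\ \hline\hline
$k'=k$ & $\xi_i\,s_i(k)$ & \\
$k'_i=k_i,\ k'_{-i}\neq k_{-i}$ & $\nu_i\,s_i(k')$ & $a_i(h_i(k'))$\\
$k'_i\neq k_i,\ k'_{-i}=k_{-i}$ & $\nu_i\,\bar s_i(k')$ & $b_i(h_i)$\\
$k'_i\neq k_i,\ k'_{-i}\neq k_{-i}$ & $\nu_i\,s_i(k')$ & $0$\\ \hline
\end{tabular}
\end{center}
Given $k$ and $\Lambda$, the signs $\nu_1,\ldots,\nu_n$ are drawn afresh at each
address $k'\neq k$, independently of the signs $s_l$. The pair $(\nu_1,\nu_2)$ has
law $(1+m_1\nu_1+m_2\nu_2)/4$, and the other $\nu_i$ are drawn independently with
means $m_i$. In particular, $\nu_1\cdots\nu_n$ is uniform.

\stmt{Lemma 2}{The box with content $x$ has the following properties.
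(i) Eve's variable $(J_1,\ldots,J_n)$ is uniformly distributed.
(ii) Eve's variable, together with $k$ and $s_1(k),\ldots,s_n(k)$, is obtained
from $\Lambda$ by a channel that does not depend on $x$.
(iii) Given $J_i$, the data of party $i$ and the data of the other parties are
independent. The conditional law of the former depends on $x$ only through $x_i$,
and that of the latter only through $x_{-i}$.}

\pf Condition on $k$ and $\Lambda$. Different addresses are then independent. At
an address $k'\neq k$, the third row of the table applies to at most one $i$. The
vector of signs multiplying $(\nu_1,\ldots,\nu_n)$ is therefore either uniform, or
uniform among the vectors with product $1$. Since $\nu_1\cdots\nu_n$ is uniform,
$\sigma(k')$ is uniform in both cases. The remaining variables in (ii) are the
uniform address $k$, the encryptions $c_i$, the signs $s_i(k)$, which are uniform
subject to (\ref{out}), and the products $\xi_is_i(k)$. This proves (ii).

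By Lemma 1(ii), the same reasoning shows that $\sigma(k)$ is uniform given $k$,
$z$ and the hints. Thus Eve's signs are jointly uniform and independent of the
pads and hints. The $c_i$ are jointly uniform because they use disjoint sets of
pads. This proves (i).

For (iii), we generate $J_i$ and the honest data in another order. First draw
$J_i$ uniformly. Then the two sides act independently.
\begin{itemize}
\item Party $i$ draws $k_i$ uniformly. At each address with $k'_i=k_i$, she sets
$s_i(k')$ equal to $\sigma_i(k')$ times a fresh sign of mean $a_i(h_i(k'))$. At
the other addresses she draws $s_i(k')$ uniformly.
\item The other parties draw $h_i$ from $p_i$, and draw their pads uniformly
subject to $\sum_{l\neq i}k_{li}=c_i-h_i$. At each address with $k'_{-i}=k_{-i}$,
they set $\bar s_i(k')$ equal to $\sigma_i(k')$ times a fresh sign of mean
$b_i(h_i)$. At the other addresses they draw $\bar s_i(k')$ uniformly. Finally,
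they draw their individual signs uniformly subject to these products.
\end{itemize}
The first step uses only $x_i$, and the second only $x_{-i}$. It remains to
compare this procedure with the box. In both, $k$ is uniform, $h_i$ is independent
of $k$ with law $p_i$, and $c_i$ is the same function of them. In both, given $k$
and $h_i$, the tuples $(s_1(k'),\ldots,s_n(k'),\sigma_i(k'))$ at different
addresses are independent. For the box, this is because $m_i$ depends on $\Lambda$
only through $h_i$. At $k'\neq k$ the laws of these tuples agree by the table. At
the true address of the box, $\sigma_i(k)$ is uniform and independent of
$(\xi_i,z)$, and
\[
s_i(k)=\xi_i\,\sigma_i(k),\qquad \bar s_i(k)=z\xi_i\,\sigma_i(k).
\]
By Lemma 1(i) and (\ref{Pi}), given $h_i$, the signs $\xi_i$ and $z\xi_i$ are
independent with means $a_i(h_i)$ and $b_i(h_i)$. Hence the laws agree there as
well. $\Box$

\subsection{The source}

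A source has to be distributed before the inputs are known. We achieve this with
a randomly shifted table, a standard device in secure computation \cite{IKMOP}.

\stmt{Lemma 3}{Let $G$ be $(q,\eta)$-smooth. There are a finite isolating source
and an $O(1+qn\eta)$-private protocol whose output, on any input $x$, is a sign of
mean $G(x)/16$.}

\pf Identify $\X$ with a cyclic group. Party $i$ receives an independent uniform
shift $r_i\in\X$. Given $r=(r_1,\ldots,r_n)$, the source contains, for every label
$y\in\X^n$, an independent box with content $y-r$. Eve holds her variables from
all the boxes.

Fix $i$, and let Eve keep only $J_i$ from each box. By Lemma 2(i), these variables
are independent of $r$. Given them, Lemma 2(iii) shows that party $i$ can draw
$r_i$ and then all her data, while the others independently draw $r_{-i}$ and then
all of theirs. Thus the source is isolating.

The protocol has three rounds. First, each party announces $y_i=x_i+r_i$. The box
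with label $y$ then has content $x$. Second, the parties announce their pads from
this box. Third, they announce their signs at its true address. By (\ref{out}),
the product of these signs is $z$.

The label $y$ is uniform for every $x$. Given $y$, Eve's variables from the other
boxes are uniform and independent of the opened box, by Lemma 2(i). By Lemma 2(ii),
her whole view is therefore obtained from $\Lambda$ by a fixed channel, and Lemma
1(iii) applies. $\Box$

\subsection{Testing many averages at once}

We now apply Lemma 3 to a form of the exponential mechanism \cite{MT}. For a
distribution $D$ on $\X$, let $D(f)$ denote the mean of the function $f$. What
matters in the next lemma is that the number of parties depends only on the
logarithm of the number of functions.

\stmt{Lemma 4}{Let $\rho,\epsilon\in(0,1]$ and $N\geq1$. There is a number of
parties
\[
n=O\big(\ln(2|\X|)\,\ln^2(2N)/(\rho\epsilon)^2\big)
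\]
with the following property. For every set $\F$ of at most $N$ functions
$\X\to[0,1]$ and every $\tau\in[0,1]$, there are a finite isolating source and an
$\epsilon$-private protocol whose output is a sign $z$ such that, for inputs drawn
independently from any $D$,
\[
\min_{f\in\F}D(f)\leq\tau-\rho\ \Rightarrow\ \Ex z\leq\tfrac1{64},\qquad
\min_{f\in\F}D(f)\geq\tau+\rho\ \Rightarrow\ \Ex z\geq\tfrac3{64}.
\]}

\pf Let $\X_*$ be $\X$ with a dummy symbol $*$ added, and put $f(*)=\tau$ for all
$f$. Let $\F_0$ be $\F$ with one more element, the constant function $f_0=\tau$.
For an integer $M\geq10$, to be fixed below, set
\[
\ell=1+\lceil\log_2|\X_*|\rceil,\qquad n=\ell M^2,\qquad
\beta=\frac1{\ell M},\qquad q=4\beta,\qquad \eta=\frac4M .
\]
Then $2qn=8M\leq n-2$. For $x\in\X_*^n$, let $g$ be the probability distribution
on $\F_0$ with
\begin{equation}\label{gibbs}
g(f)\propto\prod_{j=1}^n\,[1-\beta f(x_j)],
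\end{equation}
and put $G(x)=g(f_0)$.

We first show that $G$ is $(q,\eta)$-smooth. Let $g_i$ be defined like $g$, but
without the factor $j=i$. Put $e_i(w)=\sum_fg_i(f)f(w)$ and
$G_i=(1-\beta\tau)g_i(f_0)$. Then
\begin{equation}\label{series}
G=\frac{G_i}{1-\beta e_i(x_i)}=G_i+G_i\sum_{t\geq1}\beta^te_i(x_i)^t .
\end{equation}
Take ${\cal H}$ to be the disjoint union of $\F_0^\ell$ and $\X_*$, with the
following assignments.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}\hline
$h$ & $\pi_i$ & $u_i$ & $v_i$\\ \hline\hline
$(f_1,\ldots,f_\ell)$ & $\frac12\,g_i(f_1)\cdots g_i(f_\ell)$ &
$\frac12\sum_{t=1}^\ell\beta^{t-1}f_1(x_i)\cdots f_t(x_i)$ & $G_i$\\
$w\in\X_*$ & $1/(2|\X_*|)$ & $1$ if $x_i=w$, else $0$ &
$\frac12|\X_*|\,G_i\sum_{t>\ell}\beta^{t-1}e_i(w)^t$\\ \hline
\end{tabular}
\end{center}
In $q\Delta_i$, the first row gives the terms $t\leq\ell$ of (\ref{series}), and
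the second row gives the terms $t>\ell$. In the first row $u_i\leq1$, and in the
second row $v_i\leq|\X_*|\beta^\ell\leq\beta$. Changing one input changes $\ln g$
and $\ln g_i$ by at most $2|\ln(1-\beta)|\leq4\beta$. It therefore changes $G$,
$v_i$ and $\ln\pi_i$ by at most $4\ell\beta=\eta$. Since $qn\eta=16$, Lemma 3 gives
a $C_0$-private protocol, where $C_0$ is a universal constant.

We lower $C_0$ to $\epsilon$ by subsampling, as in \cite{KLNRS}. Each party
privately keeps her input with probability $p=\epsilon e^{-C_0}/2$, and otherwise
replaces it by $*$. Let $V_*$ be the law of the view when party $i$ uses $*$. For
every value of $x_i$, the law of the view lies between $(1-p)V_*$ and
$(1-p+pe^{C_0})V_*$. The ratio of these bounds is at most $1+\epsilon$.

It remains to check the accuracy. After subsampling, $f$ has mean
$\tau+p(D(f)-\tau)$. Let $\hat f$ be its average over the $n$ subsampled inputs, and
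take $M=\lceil C\ln(2N)/(p\rho)\rceil$ with a large constant $C$. By Hoeffding's
inequality, with probability at least $7/8$ every $\hat f$ is within $p\rho/2$ of
its mean. Since $n\beta=M$ and $n\beta^2\leq1$, the logarithm of the product in
(\ref{gibbs}) lies between $-M\hat f-1$ and $-M\hat f$. On this event, the first
hypothesis of the lemma gives $G\leq e^{1-Mp\rho/2}\leq1/8$, and the second gives
$1-G\leq Ne^{1-Mp\rho/2}\leq1/8$. Thus $\Ex G\leq1/4$ in the first case, and
$\Ex G\geq3/4$ in the second. $\Box$

\subsection{Simulation of a curator}

\stmt{Theorem 5}{Let $\X$ and $\Y$ be finite sets, let $\M$ be a
$(1,\delta)$-private algorithm from $\X^m$ to $\Y$, and let
$\alpha,\epsilon\in(0,1]$. There are a finite isolating source and an
$\epsilon$-private protocol for $n$ parties, where $n$ is bounded by a fixed
polynomial in $m$, $\ln|\X|$, $\ln|\Y|$, $1/\alpha$ and $1/\epsilon$, with the
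following property. For every distribution $D$ on $\X$, if the inputs are drawn
independently from $D$, then the law of the output is within total variation
distance $\alpha+m\delta$ of the law of $\M$ applied to $m$ independent samples
from $D$.}

\pf The parties will construct a public distribution $Q$ that $\M$ cannot tell
from $D$, and then run $\M$ in public on samples from $Q$. We may assume
$|\X|\geq2$. Put $\lambda=\alpha/(10m)$.

{\em Step 1: composing tests.} The protocol is a sequence of tests from Lemma 4.
Each is run by a fresh group of parties and is chosen according to the earlier
outcomes. Only finitely many tests can be asked of a given group, and the source
contains an independent component for each of them. This source is isolating: for
party $i$, Eve processes the components of the group of $i$ and discards the
others. The protocol is $\epsilon$-private, because each input enters only one
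test, later tests depend on it only through the public outcome, and unused
components are independent of everything else.

{\em Step 2: selection.} Repeating a test on $O(\ln(1/\omega))$ groups separates
the two cases of Lemma 4 with error probability $\omega$. Take $1/\rho$ to be an
integer, and do this for $\tau=0,\rho,2\rho,\ldots,1$. This determines
$\min_{f\in\F}D(f)$ within $2\rho$. Now split $\F$ in two halves, keep the half
with the smaller estimate, and repeat. If no error occurs, this ends with a
function whose mean is within $4\rho\lceil\log_2|\F|\rceil$ of the minimum.

{\em Step 3: matching a family of averages.} Let $\F$ be a finite family of
functions $\X\to[0,1]$ that is closed under $f\mapsto1-f$. We use multiplicative
weights, as in \cite{HLM}. Start from the uniform distribution $Q_1$. In round $t$,
apply Step 2 to the functions $(1-f+Q_t(f))/2$, so as to find $f_t\in\F$ that
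maximizes $D(f)-Q_t(f)$ within $\lambda/2$. Then set
$Q_{t+1}\propto Q_t\,e^{2\lambda f_t}$. By Hoeffding's lemma, the relative entropy
of $D$ with respect to $Q_t$ decreases in this round by at least
\[
2\lambda\,[D(f_t)-Q_t(f_t)]-\lambda^2/2 .
\]
It is initially at most $\ln|\X|$, and it is never negative. Over
$\lceil2\ln|\X|/\lambda^2\rceil$ rounds, the average of $D(f_t)-Q_t(f_t)$ is
therefore at most $\lambda/2$. The average $Q$ of the $Q_t$ then satisfies
\begin{equation}\label{fool}
|D(f)-Q(f)|\leq\lambda\qquad\mbox{for all }f\in\F .
\end{equation}

{\em Step 4: choice of the family.} Fix all arguments of $\M$ but one, and let
$\M_w$ be the law of the output when the free argument is $w$. Fix $w_0\in\X$. Put
$r_y(w)=\min\{\M_w(y)/\M_{w_0}(y),\,e\}$, with $r_y=0$ if $\M_{w_0}(y)=0$. The
privacy of $\M$ gives, for every ${\cal Z}\subset\Y$ and every $w$,
\begin{equation}\label{trunc}
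0\leq\M_w({\cal Z})-\sum_{y\in{\cal Z}}\M_{w_0}(y)\,r_y(w)\leq\delta .
\end{equation}
Draw $y_1,\ldots,y_s$ independently from $\M_{w_0}$, where
$s=\lceil e^2\ln(4|\X|)/(2\lambda^2)\rceil$. By Hoeffding's inequality, with
positive probability $\frac1s\sum_{j:\,y_j\in{\cal Z}}r_{y_j}(w)$ is within
$\lambda$ of the sum in (\ref{trunc}) for all $w$ at once.

Accordingly, let $\F$ consist of the functions $f=\frac1{es}\sum_{j=1}^sd_jr_{y_j}$
and $1-f$, for all $d_j\in\{0,1\}$, all $y_j\in\Y$, and all ways of fixing $m-1$
arguments of $\M$. Then $|\F|\leq2m|\X|^{m-1}(2|\Y|)^s$. If (\ref{fool}) holds, the
means of $w\mapsto\M_w({\cal Z})$ under $D$ and under $Q$ differ by at most
$e\lambda+2\lambda+\delta\leq5\lambda+\delta$. Replace the $m$ samples from $D$ by
samples from $Q$, one at a time. The probability of any output event changes in
total by at most $\alpha/2+m\delta$.

Finally, choose $\omega$ so that the total probability of an error in Step 2 is at
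most $\alpha/2$. The quantities $\ln|\F|$, $1/\rho$ and the number of tests are
polynomial in the stated parameters, and by Lemma 4 so is $n$. $\Box$

\subsection{Bound information}\label{bound}

We now check that these sources can contain bound information, and derive Example
1. For $\theta\in\{0,1\}^d$, let $D_\theta$ be the law of
$(w,\theta\cdot w\bmod2)$ with $w$ uniform in $\{0,1\}^d$. The lower bound below is
a version of the one in \cite{KLNRS}. We include a proof that covers our model.

\stmt{Corollary 6}{Let $0<\epsilon\leq1$, and let the inputs be drawn independently
from an unknown $D_\theta$. With a finite isolating source, a number of parties
polynomial in $d/\epsilon$ can find $\theta$ with probability at least $3/4$ by an
$\epsilon$-private protocol. With a source that can be generated by LOPC, this
requires $n\geq2^{d/2}/(4(e^\epsilon-1))$. Hence, for fixed $\epsilon$ and large
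$d$, the first source has bound information.}

\pf A $1$-private algorithm finds $\theta$ with probability $0.9$ from $O(d)$
samples \cite{KLNRS}. Theorem 5 gives the first claim.

Suppose now that $J$ makes all the $A_i$ independent. Given $x$, the probability of
any value of $J$ and of the transcript is proportional to a product
$\prod_i\phi_i(x_i)$. Normalize each $\phi_i$ to have mean $1$ under the uniform
distribution on $\{0,1\}^{d+1}$. Privacy gives $|\phi_i-1|\leq e^\epsilon-1$. With
respect to the uniform distribution, $D_\theta$ has density $1+\chi_\theta$, where
the functions $\chi_\theta(w,b)=(-1)^{\theta\cdot w+b}$ are orthonormal and have
mean zero. Hence the coefficients $c_i(\theta)=\langle\phi_i,\chi_\theta\rangle$
satisfy $|c_i(\theta)|\leq1$ and $\sum_\theta c_i(\theta)^2\leq(e^\epsilon-1)^2$.

The likelihood ratio between inputs from $D_\theta$ and uniform inputs is
$\prod_i(1+c_i(\theta))\geq1-\sum_i|c_i(\theta)|$. Averaged over $\theta$, the total
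variation distance between the two laws of the transcript is thus at most
$n(e^\epsilon-1)2^{-d/2}$. The average probability of finding $\theta$ exceeds this
number by at most $2^{-d}\leq1/2$. $\Box$

\section{Sums and partial transposition}

For sums, the cost of having no key can be found exactly. A {\em summation protocol
with error $\sigma$} has inputs $x_i\in[0,1]$ and an output which, for every $x$,
has mean $\sum_ix_i$ and variance at most $\sigma^2$. We measure privacy on the
Gaussian scale of \cite{DRS}, in proportion to the change of the input. A protocol
has {\em Gaussian privacy $\mu$} if, whenever $x$ and $x'$ differ in one entry by
$t$, some channel maps the normal laws ${\cal N}(0,1)$ and ${\cal N}(\mu t,1)$ to
$V_x$ and $V_{x'}$. A curator who adds normal noise to the sum achieves this with
$\sigma=1/\mu$.

For a set $S$ of parties, let $v_S$ be the vector with entries $-1$ on $S$ and $+1$
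elsewhere, and let $\Gamma_S$ be the diagonal matrix with these entries. In
particular, $v_\emptyset=\one$.

\subsection{A necessary condition for non-distillability}

Let $B(V,V')=\int\sqrt{dV\,dV'}$ be the overlap of two laws. It is jointly concave
and does not decrease under channels.

\stmt{Lemma 7}{Suppose that a source gives no key across $S|\bar S$. Let $x,y$ be
two inputs of any protocol that uses it, and let $x',y'$ be obtained by exchanging
their entries in $S$. Then $B(V_x,V_y)\leq B(T_{x'},T_{y'})$.}

Without a source the two sides are equal, and this is the cut-and-paste lemma of
communication complexity \cite{BJKS}. Lemma 7 is an adaptation to protocols with
inputs of the distillability condition of Gohari, G\"unl\"u and Kramer \cite{GGK}.
It is proved in the Appendix.

Now let each party choose privately between two fixed inputs, party $i$ taking the
second with probability $p_i$. Let $K$ and $L$ be the Fisher information matrices,
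with respect to $p$ at $p=\one/2$, of the transcript and of Eve's view. Since the
view contains the transcript, $K\leq L$ always holds.

\stmt{Lemma 8}{If the source gives no key across $S|\bar S$, then
$\Gamma_SK\Gamma_S\leq L$.}

\pf Regard the $p_i$ as the inputs, and the random choices as part of the protocol.
The density of $V_p$ with respect to $V_{\one/2}$ is a polynomial in $p$ with
bounded coefficients. Expanding the square root gives, for any vector $h$,
\[
B(V_{\one/2+th},V_{\one/2-th})=1-\tfrac12t^2\,h^TLh+o(t^2).
\]
The same holds for $T_p$ and $K$. Exchanging the entries in $S$ turns
$\one/2\pm th$ into $\one/2\pm t\Gamma_Sh$. Apply Lemma 7 and let $t\to0$. $\Box$

\bigskip

Thus a matrix inequality that holds for all sources has to survive a change of sign
on one side of the splitting. Partial transposition takes the same form for the
covariance matrices of Gaussian quantum states \cite{WW}.

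\subsection{The optimal error}

Let $\Sp$ be any family of nonempty proper subsets of the parties. Let
$\gamma(\Sp)$ be the least $\gamma$ for which there are a real matrix $W$, whose $n$
columns have norm at most $1$, and vectors $u_S$ of norm at most $\gamma$, such that
\begin{equation}\label{fact}
v_S=W^Tu_S\qquad\mbox{for all }S\in\Sp\cup\{\emptyset\}.
\end{equation}
This is the factorization norm $\gamma_2$ of the matrix with rows $v_S$ \cite{LMSS}.

\stmt{Theorem 9}{Consider all sources that give no key across any splitting in
$\Sp$, and all summation protocols with Gaussian privacy $\mu$ that use them. The
infimum of the error is $\gamma(\Sp)/\mu$. It is approached by one-round protocols
with Gaussian sources for which all splittings in $\Sp$ are separable.}

\pf We begin with the lower bound. Let each party choose between the inputs $0$ and
$t$. Let $V^0$ and $V^1$ be the laws of the view at $p=\one/2$, given the two choices
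of party $i$. Privacy and concavity give $B(V^0,V^1)\geq e^{-\mu^2t^2/8}$, so
\[
L_{ii}=\int\frac{(dV^1-dV^0)^2}{(dV^0+dV^1)/2}\leq8\,[1-B(V^0,V^1)]\leq\mu^2t^2 .
\]
The output has mean $t\sum_ip_i$, and its variance at $p=\one/2$ is at most
$\sigma_t^2=\sigma^2+nt^2/4$. The Cram\'er--Rao inequality gives
$K\geq t^2\one\one^T/\sigma_t^2$. By Lemma 8,
\[
L\geq t^2\,v_Sv_S^T/\sigma_t^2\qquad\mbox{for all }S\in\Sp\cup\{\emptyset\}.
\]
Write $L=\mu^2t^2\,W^TW$. The columns of $W$ have norm at most $1$, and
$|v_S^Th|\leq\mu\sigma_t\|Wh\|$ for all $h$. Hence (\ref{fact}) holds with
$\|u_S\|\leq\mu\sigma_t$. Letting $t\to0$ gives $\gamma(\Sp)\leq\mu\sigma$.

For the converse, take an optimal factorization and $\eta>0$. Define a covariance
matrix $C$ by
\[
C^{-1}=\mu^2\,(W^TW+\eta I)/(1+\eta).
\]
Then $(C^{-1})_{ii}\leq\mu^2$, and $v_S^TCv_S\leq s$ for all
$S\in\Sp\cup\{\emptyset\}$, where $s=(1+\eta)\gamma(\Sp)^2/\mu^2$. We use twice the
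following consequence of the Schur complement formula. If a symmetric matrix is
positive definite on the kernel of an orthogonal projector $\Pi$, then adding $R\Pi$
makes it positive definite for large $R$.

Fix $S\in\Sp$. Let $a$ and $b$ be the indicator vectors of $S$ and $\bar S$, let
$c=a^TCb$, and let $\Pi$ project onto the orthogonal complement of $a$ and $b$. The
matrix
\[
\Theta_S=(a^TCa+|c|+\eta)\,\frac{aa^T}{|S|^2}
+(b^TCb+|c|+\eta)\,\frac{bb^T}{|\bar S|^2}+R\,\Pi
\]
is block diagonal for the splitting. On the vector $t_1a+t_2b$, the quadratic form of
$\Theta_S-C$ equals $(|c|+\eta)(t_1^2+t_2^2)-2ct_1t_2$, which is positive definite.
So $\Theta_S>C$ for large $R$. Moreover,
\[
\one^T\Theta_S\one=\max\{\one^TC\one,\ v_S^TCv_S\}+2\eta\leq s+2\eta .
\]
It follows that $\Sigma=(s+3\eta)\one\one^T/n^2+R'(I-\one\one^T/n)$ exceeds $C$ and
all the $\Theta_S$ when $R'$ is large.

The source is $A=E+Z$, where $E$ and $Z$ are independent centered normal vectors with
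covariances $\Sigma-C$ and $C$. For $S\in\Sp$, we can write $E$ as a sum $J+E'$ of
independent normal vectors with covariances $\Sigma-\Theta_S$ and $\Theta_S-C$. Eve
can draw $J$ from its conditional law given $E$. Given $J$, the vector $A$ is normal
with the block diagonal covariance $\Theta_S$. Thus the splitting is separable.

Each party announces $x_i+A_i$, and the output is the sum of the announcements. Its
variance is $\one^T\Sigma\one=s+3\eta$. Eve's view is equivalent to $E$ together with
the independent vector $x+Z$. Changing $x_i$ by $t$ shifts this vector by
$|t|\sqrt{(C^{-1})_{ii}}\leq\mu|t|$ standard deviations, which gives Gaussian privacy
$\mu$. Let $\eta\to0$. $\Box$

\subsection{Groups of bounded size}\label{groups}

For the empty family $\gamma=1$, which is the error of the curator. The next
corollary gives Examples 2 and 3.

\stmt{Corollary 10}{Let $\Sp$ consist of all nonempty sets of at most $k$ parties,
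where $1\leq k\leq n/2$. If $n-2k\geq\sqrt n$, then
\[
\gamma(\Sp)=\frac{n-2k+2\sqrt{k(n-k)(n-1)}}{n}<1+2\sqrt k .
\]
Otherwise $\gamma(\Sp)=\sqrt n$. In particular, for $n\geq4$ the optimal error with
isolating sources is $(3-4/n)/\mu$.}

\pf As the previous proof shows, $\gamma^2$ is the infimum of $\max_Sv_S^TX^{-1}v_S$
over positive definite matrices $X$ with diagonal entries at most $1$. The problem is
convex and invariant under permutations. We may therefore take $X$ with eigenvalue
$\lambda$ on $\one$ and eigenvalue $\nu$ on its complement, where
$\lambda+(n-1)\nu=n$. For $|S|=j$,
\begin{equation}\label{aff}
v_S^TX^{-1}v_S=\frac{t_j}\lambda+\frac{n-t_j}\nu,\qquad t_j=\frac{(n-2j)^2}n .
\end{equation}
By the Cauchy--Schwarz inequality, the value for $j=k$ is at least
$\big(\sqrt{t_k}+\sqrt{(n-1)(n-t_k)}\big)^2/n$, which is the square of the stated
formula. Equality holds when $(\lambda/\nu)^2=t_k(n-1)/(n-t_k)$. If $t_k\geq1$, this
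choice has $\lambda\geq\nu$, so that $j=k$ gives the maximum in (\ref{aff}). If
$t_k<1$, then, since $t_0=n$, the maximum is at least $1/\lambda+(n-1)/\nu\geq n$.
This value is attained by $X=I$. $\Box$

\bigskip

A source that can be generated by LOPC gives no key across any splitting, so its
error is at least $\sqrt n/\mu$. For $n\geq5$ we have $3-4/n<\sqrt n$, and the
nearly optimal isolating sources of Theorem 9 have bound information.

\section{A task that needs a key}

Theorem 5 concerns records drawn from a population. We now show that non-distillable
sources cannot replace a curator who has to be correct on every input. Take $m$
parties with inputs $y_j\in\mathbb Z_3$, and $2^m$ further parties, labelled by
$s\in\{\pm1\}^m$, with inputs $x_s\in\{0,1\}$. Let
\[
f(x,y)=\sum_sx_s\sum_{j=1}^ms_jy_j\pmod3 .
\]
A curator can announce $f$ with probability $2/3$, and each wrong value with
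probability $1/6$. This is $(\ln4)$-private. Parties who share a long key can do the
same, by sending their encrypted inputs to one of them.

\stmt{Theorem 11}{For every $\epsilon>0$ there is $m_0$ such that the following holds
for $m\geq m_0$. If a source admits an $\epsilon$-private protocol that outputs
$f(x,y)$ with probability at least $2/3$ on every input, then some two parties can
distill a key from it with the help of the others.}

\pf Put $p=e^{-2\epsilon}/160$, let $r$ be a large integer depending only on
$\epsilon$, and put $\eta=e^{-pr/20}$. Take two distinct labels $s,s'$. Each of the
first $m$ parties draws a uniform $c_j\in\mathbb Z_3$, and we let $b=\sum_jc_j$. The
protocol is run $r$ times with $y_j=s_jc_j$. In each run, party $s$ privately sets
$x_s=1$ with probability $p$, and all the other labelled parties use $0$. It is then
run $r$ more times with $s'$ in place of $s$.

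Whenever $x_s=1$ we have $f=b$. Party $s$ takes the most frequent output in these runs
as her guess $U$, and party $s'$ obtains $U'$ likewise. Let $N_+$ and $N_-$ count the
correct and the incorrect outputs used by party $s$. Then
\[
\Pr[U\neq b]\leq\Ex\,2^{(N_--N_+)/2}\leq\big(1-p+p\,2\sqrt2/3\big)^r\leq\eta ,
\]
and the same holds for $U'$. By Fano's inequality, $H(U|U')=O(\eta\ln(1/\eta))$.

Compare this experiment with the {\em idle} one, in which $x_s$ and $x_{s'}$ are always
$0$. Given the $c_j$, the views in one run have laws $V$ and $(1-p)V+pV'$, where $V$ and
$V'$ are within a factor $e^\epsilon$ of each other. The relative entropy of the first
with respect to the second is at most their $\chi^2$ divergence, hence at most
$p^2e^{2\epsilon}$. Over all runs it is at most $pr/80$. Suppose that every guess of
$b$ by Eve fails with probability at least $1/2$ in the idle experiment. If a guess
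fails with probability $\theta$ in the real one, data processing gives
$\frac12\ln(1/\theta)-\ln2\leq pr/80$, that is, $\theta\geq\sqrt\eta/4$. Eve's error in
guessing $U$ is then at least $\sqrt\eta/4-\eta$, and (\ref{ck}) holds for large $r$.

It remains to choose $s$ and $s'$. As in \cite{MMPRTV}, we use that privacy leaves each
input unpredictable given the others. Draw $s$ and $s'$ independently and uniformly,
and put $y_j=s_jc_j$ and $u_j=s_js'_j$. Then $s$, $u$ and $y$ are independent and
uniform, and $b=\sum_js_jy_j$. The idle experiment uses only the inputs $y_j$ and
$u_jy_j$, so $s$ is independent of $y$, $u$ and the view. Condition on $u$ and the view.
Changing one entry of $y$ changes its probability by at most a factor $e^{2r\epsilon}$.
So each entry takes each value with probability at least $\kappa=e^{-2r\epsilon}/3$,
given any of the other entries. Let $d$ be the number of entries in which two
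independent copies of $y$ differ. With $\omega=e^{2\pi i/3}$,
\[
\Ex_s\,\big|\Ex_y\,\omega^{b}\big|^2=\Ex\,(-1/2)^d\leq\Ex\,2^{-d}\leq(1-\kappa)^m .
\]
On average over $s$ and $s'$, Eve therefore guesses $b$ with probability at most
$1/3+(1-\kappa)^{m/2}$. Since $s=s'$ has probability $2^{-m}$, for large $m$ some
distinct pair has guessing probability at most $1/2$. $\Box$

\section{Conclusions}

Multipartite bound information is a cryptographic resource without any activation. For
statistics of independent and identically distributed records on finite alphabets, it
matches a trusted curator up to a polynomial number of records, and it can be
exponentially better than public discussion. For unbiased sums under Gaussian privacy,
its power is determined exactly by the splittings that carry no key. Theorems 9 and 11
show that it is nevertheless weaker than a secret key.

Several questions remain. The sources of Theorem 5 are very large, and we do not know
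whether polynomially many bits per party suffice. Theorem 9 forbids key across
splittings. If one only forbids key between pairs of separated parties, we do not know
whether the factor $3$ can be lowered for large $n$. It would also be interesting to
characterize the functions that non-distillable sources can evaluate privately on every
input. Lemma 3 gives a sufficient condition, and Theorem 11 an obstruction.

\section*{Appendix: Swapping protocol}

We prove Lemma 7 with the swapping protocol of \cite{GGK}. Suppose that
$B(V_x,V_y)>B(T_{x'},T_{y'})$. The overlap of two laws is the infimum of the overlaps of
their finite coarse-grainings. Some finite partition of the transcripts therefore has a
cell ${\cal C}$ with
\[
r:=\sqrt{T_{x'}({\cal C})\,T_{y'}({\cal C})}\ <\
b:=\int_{\cal C}\sqrt{dV_x\,dV_y}\ \leq\
c:=\sqrt{T_x({\cal C})\,T_y({\cal C})},
\]
where the integral runs over the views whose transcript lies in ${\cal C}$. The two sides
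proceed as follows.
\begin{enumerate}
\item Side $S$ draws a uniform bit $U$, and side $\bar S$ draws an independent uniform
bit $U'$.
\item They run the given protocol $2N$ times. A side whose bit is $0$ uses its entries
of $x$ in the first $N$ runs, and its entries of $y$ in the last $N$. A side whose bit is
$1$ uses the opposite order.
\item They accept if all $2N$ transcripts lie in ${\cal C}$.
\end{enumerate}
The probability of acceptance is $c^{2N}$ if $U=U'$, and $r^{2N}$ otherwise. Given
acceptance, $\Pr[U\neq U']\leq(r/c)^{2N}$, so $H(U|U')=O(N(r/c)^{2N})$.

Let $F_0$ and $F_1$ be the unnormalized laws of Eve's accepted views for $U=U'=0$ and for
$U=U'=1$. Then
\[
\int\min\{dF_0,dF_1\}=b^{2N}\,\Ex\,e^{-|Z|/2},
\]
where $Z=\ln(dF_0/dF_1)$ and the mean is taken under the law
$b^{-2N}\sqrt{dF_0\,dF_1}$. Under this law the $2N$ views are independent and
identically distributed, and $Z$ is a sum of $N$ differences of independent copies of
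$Y=\ln(dV_x/dV_y)$. The variance of $Y$ is finite, because $\Ex\,e^{|Y|/2}\leq2/b$. Thus
$\Ex|Z|=O(\sqrt N)$, and Jensen's inequality gives $\Ex\,e^{-|Z|/2}\geq e^{-O(\sqrt N)}$.

Given acceptance, Eve's error in guessing $U$ is therefore at least
$\frac14(b/c)^{2N}e^{-O(\sqrt N)}$. Since $b>r$, condition (\ref{ck}) holds for large $N$,
and a key can be distilled across $S|\bar S$. This contradicts the hypothesis of the
lemma. $\Box$

\end{document}
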